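# A Parallel Exact Bottleneck Matching Algorithm for Random Points in a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

For two sets $A,B$ of $n$ points in the plane, the $\delta$-disc graph joins $a\in A$ to $b\in B$ whenever $\|a-b\|\le\delta$. The least $\delta$ for which it has a perfect matching is the bottleneck, or $\infty$-Wasserstein, distance. Lahn, Raghvendra and Ye (NeurIPS 2021) computed this distance in $\tilde O(n^{4/3})$ time for uniformly random points in a square, and asked for a parallel combinatorial matching algorithm for $\delta$-disc graphs. We give such an algorithm for perfect matching on locally uniform point sets in a square, with bounds that depend polynomially on the largest number of points in a $\delta$-disc. As an application, let $A$ and $B$ be drawn independently from one fixed positive Lipschitz density on the closed unit square. Then, with high probability, an exact bottleneck matching can be computed with $\tilde O(n)$ work and polylogarithmic depth. The main step shows that, on locally uniform inputs, the residual graph can be drawn so that flow may switch curves at every crossing without creating false augmenting paths.

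## 1 Introduction

Bipartite matching is a basic tool for comparing point sets and distributions, and a long-standing test case for parallel computation. This paper considers the following geometric version.

Let $A$ and $B$ be sets of $n$ points in the unit square. For $\delta>0$, the *$\delta$-disc graph* $G_\delta$ has an edge for every pair $(a,b)\in A\times B$ with $\|a-b\|\le\delta$. The *$\delta$-density* $k$ is the largest number of input points in a disc of radius $\delta$. The *bottleneck distance* $\delta^*$ is the least $\delta$ such that $G_\delta$ has a perfect matching, and a perfect matching of $G_{\delta^*}$ is a *bottleneck matching*. The notation $\tilde O(\cdot)$ hides polylogarithmic factors.

**Distances between distributions:** The value $\delta^*$ is the $\infty$-Wasserstein distance between the empirical distributions of $A$ and $B$. For uniformly random points, it is $\Theta(\log^{3/4}n/\sqrt n)$ with high probability [23, 28]. The existence of a limiting constant for its expectation was proved recently [8]. The graph $G_{\delta^*}$ is therefore sparse, but its perfect matchings must balance fluctuations at every length scale. Experiments in [21] suggest that the Hopcroft–Karp (HK) algorithm [18] needs about $\sqrt n$ phases on it.

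**Computing $\delta$-disc graph matching:** Efrat, Itai and Katz [11] computed bottleneck matchings in $\tilde O(n^{3/2})$ time. Lahn, Raghvendra and Ye [21] found a maximum matching of $G_\delta$ in $\tilde O(n^{4/3}k^{1/3})$ time, which gives $\tilde O(n^{4/3})$ for the bottleneck matching of random points. Almost-linear maximum flow [7] has since given $O(n^{4/3+\varepsilon})$ time for arbitrary points [4], and it gives $n^{1+o(1)}$ time for random points. Because $G_{\delta^*}$ has small separators in the random case, the nested dissection method of [10] also applies and takes near-linear time. These flow algorithms are interior point methods with polynomially many successive iterations.

**Parallel matching algorithms:** Bipartite matching is in RNC [26] and, by a recent result, in NC [6]. Both algorithms are algebraic and perform far more than linear work. The combinatorial algorithm of [17] has depth $\tilde O(n^{2/3})$. For planar bipartite graphs, Miller and Naor [24] reduced perfect matching to shortest paths with negative weights. Karczmarz and Sankowski [19] implemented this reduction with $\tilde O(n)$ work and $\tilde O(n^{1/6})$ depth. A $\delta$-disc graph is far from planar, and Lahn, Raghvendra and Ye asked whether it admits a parallel combinatorial matching algorithm.

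Our results are as follows.

- For *locally uniform* point sets (Section 2.1), we reduce perfect matching in $G_\delta$ to $O(k^5\log n)$ flow problems in planar networks. The reduction is combinatorial, deterministic and parallel.
- On these inputs, we find a perfect matching or report that there is none, with high probability, using $\tilde O(nk^{O(1)})$ work and $\tilde O(k^5)$ depth (Theorem 1).
- If $A$ and $B$ are drawn from the same fixed positive Lipschitz density on the square, we compute an exact bottleneck matching, with high probability, using $\tilde O(n)$ work and polylogarithmic depth (Theorem 2). Both bounds are optimal up to polylogarithmic factors. We know of no earlier algorithm that attains both, even for the uniform density.

This answers the question of [21] in the setting of their bottleneck matching theorem and their experiments. It does not answer it for arbitrary point sets. Nor does it give a parallel algorithm for a maximum matching when no perfect matching exists.

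The obstacle to using planar methods is that turning crossings into vertices creates paths that the residual graph does not have. We show that, on locally uniform inputs, any obstruction to residual paths looks like a straight line at scale $\delta$, and that nearby obstructions are nearly parallel. Their common normal can be computed locally. We use it to draw the edges so that no curve crosses an obstruction in the forbidden direction.

**Applications:** Our input model is that of a two-sample test under the null hypothesis. Bottleneck matchings of random points also occur in the analysis of bin packing and in tests of pseudo-random generators [23, 28].

## 2 Matching algorithms

Section 2.1 introduces the definitions and the planar subroutine. Section 2.2 describes the algorithm, and Section 2.3 analyzes it.

### 2.1 Preliminaries

We use the work–depth model, with unit-cost arithmetic and square roots on real numbers. We write $\mathbb B(z,\rho)$ for the closed disc of radius $\rho$ around $z$.

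**Locally uniform inputs:** The pair $(A,B)$ is *$(\eta,\delta)$-uniform* if it comes with a partition of the square into congruent square cells, of side at most $\eta\delta$, with the following property. For any two cells $\square,\square'$ at distance at most $\delta/\eta$, possibly equal, the numbers
$$|A\cap\square|,\quad |B\cap\square|,\quad |A\cap\square'|,\quad |B\cap\square'|$$
are positive and within a factor $1+\eta$ of each other.

Lemma 2 provides absolute constants $\eta\le1/2$ and $K\ge5$. *Locally uniform* means $(\eta,\delta)$-uniform for this $\eta$. A matching is *ample* if, in every cell, it matches at least a $1/(1+\eta)$ fraction of the points of $A$ and of the points of $B$.

For the rest of Section 2, we rescale so that $\delta=1$. We denote the rescaled square by $Q$ and put $D(z)=\mathbb B(z,1/2)$.

**Residual graph:** For a matching $M$, the digraph $G_M$ has an arc $b\to a$ for every edge $(a,b)$, including the edges of $M$. It also has an arc $a\to b$ for every $(a,b)\in M$. Unmatched vertices are *free*. An *augmenting walk* is a directed walk from a free vertex of $B$ to a free vertex of $A$.

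A set $S\subseteq A\cup B$ is *closed at* a vertex $v$ if no arc of $G_M$ with both endpoints in $\mathbb B(v,K)$ leaves $S$.

**Planar flows:** We use the following subroutine.

**Lemma 1.** *Consider a plane network of size at most $N$, with integer capacities, supplies and demands bounded by $N^{O(1)}$. With $\tilde O(N)$ work, one can find an integral flow that meets every supply and demand, or report that none exists,*

1. *deterministically in depth $\tilde O(N^{1/6})$;*
2. *with high probability in polylogarithmic depth.*

Part 1 is due to Karczmarz and Sankowski [19, Theorem 3], through the reduction of [24]. Appendix B proves part 2 by combining known shortest path techniques.

### 2.2 A parallel algorithm for perfect matching

**Preprocessing:** Match as many points as possible inside each cell. Cells have diameter less than $1$, so this gives an ample matching $M$. Matched vertices will stay matched, so $M$ will remain ample.

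The algorithm then runs in *phases* until $M$ is perfect. Let $f=n-|M|$ at the start of a phase. A phase has three *stages*.

**Stage 1:** We draw the graph. First, each vertex $v$ chooses a unit vector $\nu_v$. Consider the pairs $(a,b)\in A\times B$ inside $\mathbb B(v,5)$ such that $b$ cannot reach $a$ in the subgraph of $G_M$ induced by $\mathbb B(v,K)$. Choose a closest such pair and set
$$\nu_v=\frac{b-a}{\|b-a\|}.$$
If there is no such pair, $\nu_v$ is arbitrary. In statements about $v$, the direction *up* means $\nu_v$.

For an edge $(a,b)$, let $q_{ab}\in D(a)\cap D(b)$ be its midpoint. The *anchor* $p_v$ is the midpoint of the matching edge of $v$, or $v$ itself if $v$ is free. Each edge $(a,b)$ is drawn as two directed curves.

- The *curve of $b$* starts at $p_b$ and goes straight down to the lower semicircle of $D(b)$. It follows that semicircle to the point below $q_{ab}$, and then goes straight up to $q_{ab}$.
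- The *curve of $a$* starts at $q_{ab}$ and goes straight up to the upper semicircle of $D(a)$. It follows that semicircle to the point above $p_a$, and then goes straight down to $p_a$.

These curves form a plane network $\mathcal N$. Its nodes are the endpoints and isolated intersection points of all the segments and circular arcs. A piece between consecutive nodes has capacity $k$ in each direction in which some curve traverses it, and capacity $0$ otherwise. Overlapping curves share pieces. Each free vertex of $B$ supplies one unit at its anchor, and each free vertex of $A$ demands one unit at its anchor.

**Stage 2:** Apply Lemma 1 to $\mathcal N$. If there is no feasible flow, report that there is no perfect matching. Otherwise, decompose the flow into $f$ walks from supplies to demands, discarding cycles.

For each such walk $z_0,\dots,z_m$, build a digraph called its *tube*. Layer $i$ of the tube is a copy of the subgraph of $G_M$ induced by $\mathbb B(z_i,K+1)$. Copies of the same vertex in consecutive layers are joined in both directions.

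In each tube, find a simple path from a copy of a free vertex of $B$ to a copy of a free vertex of $A$. Lemma 4 shows that one exists. Identifying the copies of each vertex turns this path into an augmenting walk of $G_M$.

**Stage 3:** We now have $f$ augmenting walks, which may overlap. Let $c$ be the least power of two that bounds the total number of their visits to any one vertex. Form a multigraph from $c$ copies of $M$ as follows. For every traversal of an arc $b\to a$, add a copy of $(a,b)$. For every traversal of an arc $a\to b$, remove a copy.

All multiplicities are nonnegative. Matched vertices have degree $c$, free vertices have degree at most $c$, and there are $c|M|+f$ edges. Split this bipartite multigraph into $c$ matchings by $\log_2c$ rounds of Euler partitioning [16], and replace $M$ by the largest one. Each of the $c$ matchings covers every vertex of degree $c$. Hence matched vertices stay matched, and $|M|$ increases by at least $f/c$.

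**Differences with the HK algorithm:** The HK algorithm and the algorithm of [21] process augmenting paths in order of length or weight. Our algorithm routes all free vertices at once, whatever their distances. The resulting walks overlap, but the overlap is bounded in terms of $k$ alone.

### 2.3 Analysis

Tile the plane with reflected copies of $Q$, and let $\varphi:\mathbb R^2\to Q$ be the folding map. It is $1$-Lipschitz, fixes $Q$, and is an isometry on each tile. For $S\subseteq A\cup B$, define
$$Z(S)=\{z:\operatorname{dist}(z,\varphi^{-1}(A\setminus S))>1\},\qquad R(S)=\bigcup_{z\in Z(S)}D(z).$$
The distance in this definition equals $\operatorname{dist}(\varphi(z),A\setminus S)$. Thus, for a vertex $v$, the set $R(S)\cap D(v)$ depends only on $S\cap\mathbb B(v,2)$.

The next lemma is the only part of the analysis that uses uniformity. Its proof is in Appendix A.

**Lemma 2.** *There are absolute constants $0<\eta\le1/2$ and $K\ge5$ with the following property. Let $(A,B)$ be $(\eta,1)$-uniform, let $M$ be ample, and let $S$ be closed at $v$. Suppose that $z$ and $z'=z+t\nu_v$ lie in $\mathbb B(v,3)$, where $t\ge0$. If $z\in Z(S)$, then $z'\in Z(S)$.*

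It follows that the curves cross the boundary of $R(S)$ in one direction only.

**Lemma 3.** *Under the assumptions of Lemma 2, suppose also that $v\in S$ if $v$ is a free vertex of $B$, and that $v\notin S$ if $v$ is a free vertex of $A$. Then no curve of $v$ passes from $R(S)$ to its complement.*

*Proof.* Write $Z=Z(S)$ and $R=R(S)$. Choose coordinates with origin $v$ and with $\nu_v$ pointing up. We use three observations.

(i) If $a\in A\setminus S$, then $D(a)$ misses $R$. If $b\in B\cap S$ is within distance $1$ of $v$, then all its neighbors are in $S$. Hence $b\in Z$ and $D(b)\subseteq R$.

(ii) Moving up inside $D(v)$ never leaves $R$. Indeed, translate the disc that witnesses membership in $R$, and apply Lemma 2 to its center.

(iii) Take two discs of equal radius, with the second center weakly to the right of the first. Suppose that a point of the first lower semicircle lies in the second disc. Then every point farther right on that semicircle lies on or vertically above the second lower semicircle. This holds because the semicircles are graphs of translates of one convex function, so the first minus the second is nondecreasing. The mirror images of this statement also hold.

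*Case $v\in B$.* If $v\in S$, its curves lie in $R$ by (i). Otherwise $v$ is matched, and its partner is outside $S$ by closedness. Then $p_v\notin R$ by (i), and the initial downward segment misses $R$ by (ii). The final upward segment cannot leave $R$. It therefore suffices to show that the points of the lower semicircle outside $R$ form an interval.

Let $z_1,z_2,z_3$ lie on this semicircle from left to right, and suppose that $z_2\in D(y)$ with $y\in Z$. By symmetry, assume that $y$ is weakly to the right of $v$. By (iii), $z_3\in D(y+t\nu_v)$ for some $t\ge0$. Both centers lie in $\mathbb B(v,1)$, so Lemma 2 gives $z_3\in R$, as required.

*Case $v\in A$.* If $v\notin S$, its curves miss $R$. Otherwise $v$ is matched to a vertex of $S$, so $p_v\in R$. By (ii), the final downward segment lies in $R$, and the initial upward segment cannot leave $R$. It therefore suffices to show that $R$ meets the upper semicircle in an interval.

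Put $g(u)=\sqrt{1/4-u^2}$ and $z_i=(u_i,g(u_i))$, where $u_1<u_2<u_3$. Suppose that $z_1,z_3\in R$. If the point $2z_2$ belongs to $Z$, then $z_2\in R$.

Otherwise some $x\in\varphi^{-1}(A\setminus S)$ is within distance $1$ of $2z_2$. By symmetry, assume that $x$ is weakly to the left of $v$. Apply (iii) to the upper semicircles of $\mathbb B(v,1)$ and $\mathbb B(x,1)$. Every point of $\mathbb B(v,1)$ with abscissa at most $2u_2$ lies on or vertically below a point of $\mathbb B(x,1)$. The latter disc misses $Z$ and lies in $\mathbb B(v,3)$. By Lemma 2, none of these points belongs to $Z$.

Now choose $y\in Z$ with $z_1\in D(y)$. Since $y\in\mathbb B(v,1)$, its abscissa $w$ exceeds $2u_2$. Its height is at most $g(u_1)+g(w-u_1)$. Since $g$ is concave and $u_1<u_2<w/2$,
$$g(u_1)+g(w-u_1)\le g(u_2)+g(w-u_2).$$
Hence the point $(w,\,g(u_2)+g(w-u_2))$ lies on or above $y$ and is at distance $1/2$ from $z_2$. It belongs to $Z$ by Lemma 2, so $z_2\in R$. $\square$

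**Lemma 4.** *Let the input be locally uniform and let $M$ be ample.*

1. *If $G_\delta$ has a perfect matching, then $\mathcal N$ has a feasible flow.*
2. *The tube of any directed walk in $\mathcal N$ from a supply to a demand contains a path from a copy of a free vertex of $B$ to a copy of a free vertex of $A$.*

*Proof.* The symmetric difference of $M$ and a perfect matching contains $f$ vertex-disjoint augmenting paths. Matched partners share an anchor, so each path traces a walk in $\mathcal N$ that uses one curve of each of its vertices. A point lies in at most $k$ of the discs $D(v)$. These walks therefore respect the capacities, which proves part 1.

For part 2, let the walk be $z_0,\dots,z_m$. Let $S_i$ consist of the vertices whose copy in layer $i$ is reachable from some copy of a free vertex of $B$. Suppose that no $S_i$ contains a free vertex of $A$. We show by induction that $z_i\in R(S_i)$.

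The point $z_0$ is a free vertex of $B$, so observation (i) gives $z_0\in R(S_0)$. The piece from $z_i$ to $z_{i+1}$ is traversed in that direction by a curve of some vertex $v$, and both points lie in $D(v)$. The set $S_i$ satisfies the assumptions of Lemma 3 at $v$, so $z_{i+1}\in R(S_i)$. The arcs between layers force $S_i$ and $S_{i+1}$ to agree on $\mathbb B(v,2)$. Hence $z_{i+1}\in R(S_{i+1})$.

Finally, $z_m$ is a free vertex of $A$ outside $S_m$. Observation (i) gives $z_m\notin R(S_m)$, a contradiction. $\square$

**Efficiency:** A disc of constant radius contains $O(k)$ vertices. It meets $O(k^2)$ curves, and hence $O(k^4)$ nodes and pieces of $\mathcal N$. The flow walks visit it $O(k^5)$ times in total. Each vertex therefore has $O(k^5)$ copies over all tubes, so $c=O(k^5)$. Each phase multiplies $f$ by at most $1-1/c$, and there are $O(k^5\log n)$ phases.

Apart from the call to Lemma 1, a phase takes $\tilde O(nk^{O(1)})$ work and polylogarithmic depth:

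- After bucketing the points in a unit grid, each $\nu_v$ needs one transitive closure on $O(k)$ vertices. The network and its embedding are found by intersecting nearby curves and sorting.
- To decompose the flow, pair incoming and outgoing units at each node and apply list ranking. Euler partitions are computed in the same way.
- A tube has $O(k)$ vertices per layer. Add a source and a sink to each layer, attach them to its free vertices, and join their copies in consecutive layers. Build a balanced binary tree over the layers. Working upward, compute the hop distances among the first and last layers of each interval by repeated squaring of $O(k)\times O(k)$ matrices. Then recover a shortest source–sink path downward. It is simple, so its length is at most the size of the tube.

Combining these bounds with Lemmas 1 and 4 gives our main theorem.

**Theorem 1.** *There is an absolute constant $\eta>0$ with the following property. Let $A,B$ be sets of $n$ points in a square that are $(\eta,\delta)$-uniform and have $\delta$-density $k$. With high probability, our algorithm finds a perfect matching of $G_\delta$, or correctly reports that none exists, using $\tilde O(nk^{O(1)})$ work and $\tilde O(k^5)$ depth. A deterministic version uses $\tilde O(nk^{O(1)})$ work and $\tilde O(n^{1/6}k^{O(1)})$ depth.*

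## 3 Applications

### 3.1 Bottleneck distance

Let all points of $A$ and $B$ be drawn independently from a fixed positive Lipschitz density on the closed unit square.

For the uniform density, there are constants $c_1,c_2>0$ such that, with high probability,
$$c_1\frac{\log^{3/4}n}{\sqrt n}\le\delta^*\le c_2\frac{\log^{3/4}n}{\sqrt n}.$$
See [23, 28] and [21, Section 3.2]. For our density, consider the map $(x,y)\mapsto(F(x),F(y\mid x))$ given by the marginal and conditional distribution functions. It is bi-Lipschitz and sends the density to the uniform one. The same bounds therefore hold with different constants. In particular, with high probability, $\delta^*$ lies between
$$\delta_{\min}=\frac{\log^{2/3}n}{\sqrt n}\qquad\text{and}\qquad\delta_{\max}=\frac{\log n}{\sqrt n}.$$

Partition the square into cells of side between $\eta\delta_{\min}/2$ and $\eta\delta_{\min}$. Use a grid to list the edges of $G_{\delta_{\max}}$, and sort those of length at least $\delta_{\min}$. Binary search over these lengths, using Theorem 1 for each guess.

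**Analysis:** Each cell has $\Theta(\log^{4/3}n)$ points of each set in expectation. Cells within distance $\delta_{\max}/\eta$ of each other have expectations within a factor $1+o(1)$. By Chernoff's bound, with high probability, every count is within a factor $1\pm\eta/4$ of its expectation. The input is then $(\eta,\delta)$-uniform, with $k=O(\log^2n)$, simultaneously for every $\delta\in[\delta_{\min},\delta_{\max}]$. There are $\tilde O(n)$ candidate lengths and $O(\log n)$ guesses.

**Theorem 2.** *Let $A,B$ be independent samples of size $n$ from the same fixed positive Lipschitz density on the closed unit square, such as the uniform density. With high probability, an exact bottleneck matching can be computed using $\tilde O(n)$ work and polylogarithmic depth.*

**Practical considerations:** The result is asymptotic. The constants $\eta$ and $K$ come from a compactness argument, and we have not estimated them. The hidden powers of $\log n$ are large, and we report no experiments.

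### 3.2 Maximum cardinality matching

The reduction does not need a perfect matching to exist. In Stage 2, treat the supplies and demands as upper bounds and compute an integral maximum flow. If $M^*$ is a maximum matching, the proof of Lemma 4 shows that the flow has value at least $|M^*|-|M|$. Stage 3 then closes at least a $1/c$ fraction of this gap.

Thus maximum cardinality matching on locally uniform inputs reduces to $O(k^5\log n)$ planar maximum flow problems with multiple sources and sinks. Each can be solved sequentially in near-linear time [3]. We do not give a parallel algorithm for that flow problem.

## 4 Conclusion

On locally uniform inputs, residual reachability in a $\delta$-disc graph is captured by a planar network. For two samples from a common positive Lipschitz density on the square, this yields an exact bottleneck matching algorithm with near-linear work and polylogarithmic depth. We close with a question: can the same bounds be achieved for arbitrary planar point sets, where obstructions to residual paths need not be straight?

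## A Proof of Lemma 2

We first classify the continuum analogues of closed sets, and then pass to a limit. The area minimized below is a Minkowski-type perimeter. Cesaroni et al. [5] study such perimeters and show, by slicing, that half-spaces minimize them. We need a converse in the plane. The dilation and erosion that define $R(S)$ are a set version of the regularization in [22].

### A.1 The continuum problem

Let $\mu$ be a Borel measure on pairs $(a,b)\in\mathbb R^2\times\mathbb R^2$. Assume that both marginals are Lebesgue measure and that $\|a-b\|\le1$ almost everywhere.

A *split* is a pair $(X,Y)$ of closed sets such that $\operatorname{dist}(X,Y)\ge1$ and, $\mu$-almost everywhere, $a\in X$ or $b\in Y$. If one set of a split is empty, the other is the whole plane.

**Lemma 5.** *Every split with both sets nonempty has the form*
$$X=\{z:\langle z,e\rangle\le h\},\qquad Y=\{z:\langle z,e\rangle\ge h+1\}$$
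*for a unit vector $e$. For a fixed $\mu$, all such splits have the same $e$.*

*Proof.* In this proof, $|\cdot|$ denotes area. The set $U=\mathbb R^2\setminus(X\cup Y)$ is open and nonempty. Let $\Omega_t$ be the open disc of radius $t$ around the origin, let $C_t$ be its boundary, and let $\Lambda_t=\Omega_{t+1}\setminus\Omega_t$. Let $m(t)$ be the length of $U\cap C_t$, and put
$$F(t)=|U\cap\Omega_t|=\int_0^tm(\rho)\,d\rho.$$
On a circle or line, a *transition* is a maximal interval of $U$ with one endpoint in $X$ and the other in $Y$. Its length is at least $1$.

**A comparison inequality:** Let $X',Y'$ be Borel sets with $\|x-y\|>1$ for all $x\in X'$ and $y\in Y'$. Let $U'$ be the complement of their union. Almost everywhere,
$$1_X(a)+1_Y(b)\ge1\ge1_{X'}(a)+1_{Y'}(b).$$
Integrate over the pairs with at least one point in $\Omega_t$. Both points of such a pair lie in $\Omega_{t+1}$, so
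$$F(t)\le|U'\cap\Omega_t|+|(X\setminus X')\cap\Lambda_t|+|(Y\setminus Y')\cap\Lambda_t|.\tag{1}$$

**Counting transitions:** Taking $(X',Y')=(\mathbb R^2,\emptyset)$ and then $(\emptyset,\mathbb R^2)$ gives
$$F(t)\le\min\{|X\cap\Lambda_t|,|Y\cap\Lambda_t|\}\le\pi t+\pi/2.\tag{2}$$
Since $\pi<4$, there are arbitrarily large $t$ with $m(t)<4$.

Suppose that $t\ge1$ and that $C_t$ misses $Y$. A point of $Y\cap\Lambda_t$ is at distance less than $1$ from its radial projection onto $C_t$, so that projection lies in $U$. By (2), $F(t)\le2m(t)$. The same holds if $C_t$ misses $X$. If $C_t$ meets both sets, it has a positive even number of transitions.

It follows that $m(t)\ge\min\{2,F(t)/2\}$, and hence $F(t)\to\infty$. For all large $t$, we therefore have
$$m(t)\ge2,\qquad F(t)\ge2t-O(1),\tag{3}$$
and $m(t)<4$ implies that $C_t$ has exactly two transitions.

**Comparing with a chord:** Take a large $t$ with $m(t)<4$, and let $p,q$ be the midpoints of the two transitions. Let $\Gamma$ consist of the chord $pq$ and the outward radial rays from $p$ and $q$. It separates $X\cap C_t$ from $Y\cap C_t$. Let $U'$ be its closed $1/2$-neighborhood, and let $X',Y'$ be the remaining parts of the corresponding sides.

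A point of $\Lambda_t$ in $X\cap Y'$ or $Y\cap X'$ projects radially into $U\cap C_t$. These points have total area at most $2m(t)$. Thus (1) gives
$$F(t)\le|U'\cap\Omega_{t+1}|+8\le\|p-q\|+O(1).\tag{4}$$
By (3) and (4), the integral $\int^\infty(m-2)$ converges, and $\|p-q\|\ge2t-O(1)$.

From now on, let $t\to\infty$ along a sequence with $m(t)\to2$. The angle between the chord and the radius at $p$ or $q$ tends to zero. Consequently,
$$|U'\cap\Omega_t|\le\|p-q\|+o(1).$$

**Removing the constant error:** Choose $\varepsilon=\varepsilon(t)\to0$ such that $m(\rho)\le2+\varepsilon$ for $\rho=t$ and for all $\rho\in[t,t+1]$ outside a set of measure at most $\varepsilon$. Call these radii *good*. A good circle has two transitions of length $1+o(1)$, and the rest of its intersection with $U$ has length at most $\varepsilon$.

Measure position along these circles by $t$ times the polar angle. Fix $0<s\le1/4$, and take good radii $\rho,\rho'$ at distance at most $s$. Suppose that a transition of $C_\rho$ runs from a point of $X$ at position $u$ to a point of $Y$ at position $u+1+o(1)$.

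On $C_{\rho'}$, positions within $1-s^2-o(1)$ of $u$ avoid $Y$, because $\sqrt{1-s^2}\ge1-s^2$. Likewise, positions within this distance of $u+1$ avoid $X$. Hence the interval
$$(u+s^2+o(1),\ u+1-s^2-o(1))$$
lies in $U$. It is longer than $\varepsilon$, so it belongs to a transition. That transition has the same orientation, and its endpoints have moved by at most $s^2+o(1)$. We call this the *drift estimate*.

Every good radius can be reached from $t$ in at most $2/s+1$ such steps. The total drift is at most $3s+o(1)$. Since $s$ is arbitrary, the transitions on all good circles are within $o(1)$ of their positions on $C_t$.

Thus $X\setminus X'$ and $Y\setminus Y'$ meet each good circle in length $o(1)$. They meet every other circle of $\Lambda_t$ in length $O(1)$, since they lie in $U'$ or project into $U\cap C_t$. The last two terms of (1) are therefore $o(1)$, and
$$F(t)\le\|p-q\|+o(1).\tag{5}$$

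**Slicing:** Consider the lines perpendicular to the chord that cross it. The two transitions of $C_t$ are nearly parallel to these lines, and the rest of $U\cap C_t$ has length $o(1)$. So, outside a set of lines of measure $o(1)$, each line meets $C_t$ once in $X$ and once in $Y$. Such a line meets $U\cap\Omega_t$ in length at least $1$. By (5),
$$\int\bigl(\operatorname{length}(\ell\cap U\cap\Omega_t)-1\bigr)^+\,d\ell=o(1).$$
These lines eventually cover any fixed disc around the origin. Pass to a subsequence along which their direction converges to $e$. Rotations act continuously on $L^1$, so almost every line parallel to $e$ meets $U$ in length at most $1$. Call such lines good.

If a good line misses $Y$, each of its points is within $1/2$ of $X$. Then every parallel line at distance less than $\sqrt3/2$ also misses $Y$. Good lines are dense, so repeating this argument would give $Y=\emptyset$. The same reasoning applies to $X$. Every good line therefore consists of a ray in $X$, a transition of length $1$, and a ray in $Y$.

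The drift estimate applies to good lines, now without error terms. Two good lines at distance $s\le1/4$ have equally oriented transitions whose positions differ by at most $s^2$. Subdividing shows that the position is constant. Since $X$ and $Y$ are closed and at distance at least $1$, they are the stated half-planes, after replacing $e$ by $-e$ if necessary.

**The common normal:** Let $(X,Y)$ and $(X_1,Y_1)$ be splits with all four sets nonempty. Then $(X\cap X_1,Y\cup Y_1)$ and $(X\cup X_1,Y\cap Y_1)$ are also splits. If $X\cap X_1$ is nonempty, it is a half-plane, so the normals agree. Otherwise $Y\cup Y_1=\mathbb R^2$. By connectedness, $Y\cap Y_1$ is then nonempty. It is therefore a half-plane, and again the normals agree. $\square$

### A.2 Passing to the limit

Suppose that Lemma 2 fails for $\eta=1/j$ and $K=j$, for every $j\ge5$. Take a counterexample for each $j$, and translate its vertex $v$ to the origin. Denote its set by $S_j$, its direction by $\nu_j$, and its two points by $z_j\in Z(S_j)$ and $z_j'=z_j+t_j\nu_j\notin Z(S_j)$.

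Copy the matching into every reflected tile. Let $\mu_j$ give mass $s_j^2/\lambda_j$ to each copied pair, where $s_j$ is the cell side and $\lambda_j$ is the number of points of $A$ in the cell of $v$. Folding does not increase distance from $v$. Uniformity and ampleness therefore imply that both marginals of $\mu_j$ converge vaguely to Lebesgue measure. A subsequence of $\mu_j$ converges vaguely to a measure $\mu$ as in Section A.1.

Put
$$X_j=\varphi^{-1}(A\setminus S_j)\cap\mathbb B(0,j),\qquad Y_j=\varphi^{-1}(B\cap S_j)\cap\mathbb B(0,j).$$
Since $S_j$ is closed at $v$, we have $\operatorname{dist}(X_j,Y_j)>1$. Also, each copied matching pair $(a,b)$ in $\mathbb B(0,j)$ has $a\in X_j$ or $b\in Y_j$. Pass to a subsequence along which these closed sets converge in the Kuratowski sense. Their limits form a split $(X,Y)$ for $\mu$.

There is a point $x_j\in X_j$ with
$$\|z_j'-x_j\|\le1<\|z_j-x_j\|.\tag{6}$$
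We may assume that $x_j\to x\in X$ and $z_j\to z$. Here $\|x\|\le4$, $\|z\|\le3$ and $\operatorname{dist}(z,X)\ge1$. Thus $X$ is neither empty nor the whole plane, and so $Y\ne\emptyset$. Lemma 5 gives $e$ and $h$ with
$$\langle x,e\rangle\le h,\qquad\langle z,e\rangle\ge h+1,\qquad-4\le h\le2.$$

Choose points of $X_j$ and $Y_j$ that converge to $he$ and $(h+1)e$, and fold them into $Q$. For large $j$, they form a pair that is eligible in the definition of $\nu_j$, at distance at most $1+o(1)$. Every eligible pair is at distance greater than $1$. Hence the chosen pair $(a_j,b_j)$ exists and satisfies $\|a_j-b_j\|\to1$.

The set reachable from $b_j$ inside $\mathbb B(0,j)$ is also closed at $v$. Along a further subsequence, it gives a second split $(X',Y')$ for $\mu$, with $a_j\to a\in X'$ and $b_j\to b\in Y'$. Since $\|b-a\|=1$, the vector $b-a$ is the normal of this split. By Lemma 5 it equals $e$, so $\nu_j\to e$.

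It follows that $\langle z_j-x_j,\nu_j\rangle>0$ for large $j$. Then $\|z_j'-x_j\|\ge\|z_j-x_j\|$, which contradicts (6). $\square$

## B Proof of Lemma 1

We prove part 2. Klein and Subramanian [20] gave a parallel algorithm for planar shortest paths with nonnegative integer weights. We also need starting offsets and negative weights, so we include a complete derivation that does not rely on their result.

Throughout, $H$ is a plane digraph of size at most $N$, and $d$ denotes distance in $H$. A procedure is *efficient* if it succeeds with high probability using $\tilde O(N)$ work and polylogarithmic depth. We use standard parallel routines for sorting, connectivity and trees.

### B.1 Approximate distance labels

We build Thorup's path-separator labels [15] one distance scale at a time, as is done for hopsets [9].

A *shortcut* is a walk of $H$, stored by its endpoints and weight. Unless it is empty or a single arc, it also stores a decomposition into $O(\log N)$ shortcuts from earlier rounds. There will be polylogarithmically many rounds.

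Each vertex $v$ has a list $\mathrm{Out}(v)$ of shortcuts that start at $v$, and a list $\mathrm{In}(v)$ of shortcuts that end at $v$. A *link* from $u$ to $v$ is a walk formed by a member of $\mathrm{Out}(u)$ followed by a member of $\mathrm{In}(v)$. Let $\tilde d(u,v)\ge d(u,v)$ be the least weight of a link.

**Lemma 6.** *For weights in $[1,N^{O(1)}]$ and $1/\log^{O(1)}N\le\varepsilon\le1$, one can efficiently construct lists of total size $\tilde O(N)$ with $\tilde d\le(1+\varepsilon)d$.*

*Proof.* Initially, both lists of $v$ contain the empty walk, and $\mathrm{Out}(v)$ also contains the arcs leaving $v$. Let $\varepsilon'=\varepsilon/(C\log N)$ for a large constant $C$. For $D=2^i$, assume that $\tilde d\le(1+\varepsilon')^id$ whenever $d\le D$. This holds for $i=0$. We add entries so that it holds for $i+1$.

A path of length $\lambda\le2D$ splits into a part of length at most $D$, at most one arc, and another part of length at most $D$. Hence:

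$(*)$ Its endpoints are joined by three links whose endpoints lie on the path and whose total weight is at most $(1+\varepsilon')^i\lambda\le4D$.

**Cores:** Let $J$ be the undirected, unweighted graph formed by the list entries of weight at most $4D$. By $(*)$, a path of length at most $2D$ stays within $6$ hops of its start in $J$. Splitting once more, a walk of length at most $4D$ stays within $13$ hops.

We cluster $J$ by random shifts [25, 13]. Each vertex $x$ draws an exponential variable $r_x$ of mean $1$, and has score $r_x-\operatorname{hop}(x,v)$ at $v$. The *core* of $x$ consists of the vertices at which its score exceeds every other score by more than $26$.

A difference of two scores changes by at most $2$ per hop, so distinct cores are more than $26$ hops apart. The lead of $x$ does not decrease along a shortest path toward $x$. Hence, with high probability, each core has a spanning tree in $J$ of depth $O(\log N)$. These trees are found in $O(\log N)$ rounds by propagating the two best scores.

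By memorylessness, the lead at a given vertex exceeds $38$ with probability at least $e^{-38}$. In that event, its $6$-hop ball lies in one core. We repeat the construction $O(\log N)$ times. With high probability, for every pair at distance at most $2D$, a fixed shortest path between them lies in some core.

**Trees in $H$:** We convert each core tree into a tree of $H$, as in path-reporting hopsets [12]. Divide time into slots of length $4D$. Traverse each tree shortcut from depth $j$ to depth $j+1$ at unit speed. Start in slot $2j$ if it points away from the root, and in slot $2j+1$ otherwise. The root has arrival time $0$.

Expand the shortcuts round by round, newest first. After each expansion, keep only the earliest arrival at each vertex, together with the shortcut that delivers it. Every retained traversal begins no earlier than the retained arrival at its starting vertex. At most $N$ shortcuts survive each round.

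At the end, the retained arcs form a tree $T$ that contains the core. Along each root path, they occupy disjoint increasing time intervals within $O(\log N)$ slots. Trees of distinct cores are disjoint, since each stays within $13$ hops of its core.

Choose $\theta=\Theta(\varepsilon'D)$ such that $\theta\le\varepsilon'D/13$ and $\theta$ divides $4D$. Group the vertices of a root path by arrival time, using intervals of length $\theta$. This gives $O(\log N/\varepsilon')$ *segments*, each a directed path of length at most $\theta$. By pointer jumping, create shortcuts for the directed portions of root paths whose number of arcs is a power of two.

**Separators:** Triangulate the plane graph induced by $V(T)$, allowing loops and parallel edges. The edges outside $T$ form a spanning tree of the dual. Take a centroid decomposition of this dual tree, and assign every vertex to one incident face.

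For a centroid face $\tau$, let $V_\tau$ consist of the vertices assigned to faces of its component. Each vertex belongs to $O(\log N)$ such sets. Given a path $P$ on $V(T)$, take the lowest $\tau$ with $P\subseteq V_\tau$. Either a vertex of $P$ is assigned to $\tau$, or two of its vertices are assigned to faces separated by the fundamental cycle of a side of $\tau$. In both cases, $P$ meets the root path of a corner of $\tau$.

**New entries:** For each $\tau$, process every segment of these at most three root paths. List the vertices of the segment that lie in $V_\tau$ as $q_1,\dots,q_m$, in directed order. This needs only ancestor tests and sorting within $V_\tau$.

Round shortcut weights up to multiples of $\theta$. Consider $u\in V_\tau$ and a budget $\beta\le4D+6\theta$ that is a multiple of $\theta$. Let $\mathrm{first}(u,\beta)$ be the least index reachable from $u$ by three links with endpoints in $V_\tau$ and total rounded weight at most $\beta$. Symmetrically, let $\mathrm{last}(u,\beta)$ be the greatest index from which $u$ is reachable in this way. Six rounds of propagation through the lists of $V_\tau$ compute these indices and their walks.

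Build a balanced search tree on $1,\dots,m$, counting each index as its own ancestor. Then add the following entries.

- For every ancestor $g\ge\mathrm{first}(u,\beta)$ of $\mathrm{first}(u,\beta)$, extend the walk from $u$ along the segment to $q_g$. Add it to $\mathrm{Out}(u)$.
- For every ancestor $g\le\mathrm{last}(u,\beta)$ of $\mathrm{last}(u,\beta)$, take the corresponding walk from $q_g$ to $u$. Add it to $\mathrm{In}(u)$.

Each list gains polylogarithmically many entries, and each entry consists of $O(\log N)$ earlier shortcuts.

Now let $P$ be a shortest path from $u$ to $v$, of length $\lambda\in(D,2D]$, that lies in a core. For some $\tau$ with $P\subseteq V_\tau$, it meets a processed segment at a vertex $q_r$. By $(*)$, there are budgets with
$$\mathrm{first}(u,\beta)\le r\le\mathrm{last}(v,\beta'),\qquad\beta+\beta'\le(1+\varepsilon')^i\lambda+12\theta.$$
The lowest common ancestor of the two indices lies between them. It gives a link of weight at most $\beta+\beta'+\theta\le(1+\varepsilon')^{i+1}\lambda$. After $O(\log N)$ scales, the lemma follows. $\square$

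### B.2 Exact distances with offsets

The next step adapts the smoothing idea of [27].

**Lemma 7.** *Given polynomially bounded nonnegative integer weights $w$ and polynomially bounded integer offsets $o(v)$, one can efficiently compute $d_o(v)=\min_u\{o(u)+d(u,v)\}$ for every $v$.*

*Proof.* Shift the offsets so that they are nonnegative. We perform $O(\log N)$ iterations. Each iteration first adds $\sigma=N^{-3}$ to every arc weight. It then applies Lemma 6, after rescaling, with $\varepsilon=1/(C\log N)$.

Call $\psi$ *$(\alpha,\Delta)$-smooth* if $\psi(v)\le\psi(u)+\alpha d(u,v)+\Delta$ for all $u,v$. The function $\psi=o$ is $(1,\max o)$-smooth. Given an $(\alpha,\Delta)$-smooth $\psi$, put $\alpha'=(1+4\varepsilon)\alpha$ and
$$\psi'(v)=\min_u\{\psi(u)+\alpha'\tilde d(u,v)\}.$$
Two passes through the lists compute $\psi'$, and the bounds $d_o\le\psi\le o$ are preserved.

If $u$ attains the minimum at $v$, then
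$$\psi(u)+\alpha'd(u,v)\le\psi(v)\le\psi(u)+\alpha d(u,v)+\Delta.$$
Hence $4\varepsilon\alpha\,d(u,v)\le\Delta$. For every $x$, it follows that
$$\psi'(x)\le\psi(u)+\alpha'(1+\varepsilon)\bigl(d(u,v)+d(v,x)\bigr)\le\psi'(v)+\alpha'(1+\varepsilon)d(v,x)+\Delta/2.$$
After $O(\log N)$ such steps, we have $\alpha\le3/2$ and $\Delta\le\sigma/2$. Thus $\psi(v)\le\psi(u)+2w(u,v)$ on every arc.

Replace $w(u,v)$ by $w(u,v)+(\psi(u)-\psi(v))/2$, and replace $o$ by $o-\psi/2$. Weights and offsets remain nonnegative. The distances become $d_o-\psi/2\le d_o/2$.

After all iterations, the remaining distances are $o(1)$. So is the total effect of the added $\sigma$'s on any simple path. Rounding the sum of the functions $\psi/2$ therefore gives the exact answer. $\square$

Large offsets simulate infinite ones. The lemma also applies to subgraphs of $H$ and to their reversals.

### B.3 Negative weights

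We follow Fischer et al. [14], who build on [2] and on the decomposition of [1]. We give the details to show that Lemma 7 supplies every distance computation.

**Ordered partitions:** Let $\ell$ be polynomially bounded nonnegative integer lengths, and let $\Delta\ge1$. We construct an ordered partition in which any two vertices of a part are at distance $O(\Delta\log N)$ in $H$. Each arc $e$ points backward in the order with probability $O(\ell(e)\log N/\Delta)$, up to a polynomially small error.

Consider a current induced subgraph with $s$ vertices, and put $\rho=C\Delta\log N$. Using $O(\log N)$ sampled vertices, estimate the sizes of all in-balls and out-balls of radius $\rho$ to within $0.05s$. Call a vertex *out-light* or *in-light* if the corresponding estimate is at most $0.6s$.

- Suppose that at least $s/3$ vertices are out-light. Order them, and give them independent exponential radii of mean $\Delta$. With high probability, all radii are at most $\rho$. By binary search with Lemma 7, find the shortest prefix whose out-balls cover at least $s/3$ vertices. Their union has at most $0.99s$ vertices. Put the union after its complement, and recurse on both.
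- Otherwise, if at least $s/3$ vertices are in-light, proceed symmetrically.
- Otherwise, at least $s/3$ vertices are neither. Any two of them are within distance $2\rho$, since an out-ball of one meets an in-ball of the other. Choose one of them, and let $V^+$ and $V^-$ be its out-ball and in-ball for a uniform radius in $[2\rho,3\rho]$. Order the vertices as the complement of $V^+$, then $V^+\cap V^-$, then $V^+\setminus V^-$. The middle set is a finished part. Recurse on the other two.

In the first case, an arc becomes backward only if the first ball that contains its tail misses its head. By memorylessness, this has probability at most $\ell(e)/\Delta$. The second case is symmetric. In the third case, the probability is at most $2\ell(e)/\rho$. The recursion has $O(\log N)$ levels, which proves the stated bounds.

**One scaling step:** Write $w_p(u,v)=w(u,v)+p(u)-p(v)$. Suppose that the integer weights satisfy $w\ge-2L$, for an integer $L\ge1$, and that there is no negative cycle. We find $p$ with $w_p\ge-L$.

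Put $w'=w+L$ and $\ell=w'+2L\ge L$. Every closed walk has mean $w'$-weight at least $L$. For $\Delta=L,2L,4L,\dots$, sample $O(\log N)$ independent ordered partitions for the lengths $\ell$. For each partition, we compute a potential under which every arc that is not backward has nonnegative reduced $w'$-weight.

It suffices to compute, for each $v$, the least $w'$-weight of a path inside its part that ends at $v$. These values lie in $[-(N-1)L,0]$. Subtracting $iNL$ on the $i$th part then gives the required potential.

Fix such a least-weight simple path $P$. It has $w'(P)\le0$, and it can be closed by a walk of $\ell$-length $O(\Delta\log N)$. The bound on mean weights gives $L|P|=O(\Delta\log N)$, where $|P|$ counts arcs. Therefore $\ell(P)\le2L|P|=O(\Delta\log N)$.

At the first level, $P$ has $O(\log N)$ arcs, and we use the zero potential. At later levels, $P$ is independent of the partitions of the preceding level. By Markov's inequality and repetition, with high probability, one of their potentials leaves only $O(\log^2N)$ negative arcs on $P$.

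For each of these potentials, start with value $0$ at every vertex. Inside the parts, alternate the following two operations $O(\log^2N)$ times: apply Lemma 7 to the arcs of nonnegative reduced weight, and relax every arc once. All values are weights of actual walks, and the best run finds $w'(P)$.

Once $\Delta\ge NL$, perform this computation one last time with all of $H$ as a single part. The same argument applies, because a least-weight simple path has $\ell(P)\le2NL$. The result satisfies $w'_p\ge0$, as required.

**Completing the scaling:** Multiply the original weights by $2N$. After $O(\log N)$ scaling steps, all reduced weights are at least $-1$. Apply Lemma 7 to the reduced weights plus one, with offsets that cancel the potential. This gives, for each $v$, the minimum of $2Nw(P)+|P|$ over paths $P$ that end at $v$, where $w$ is the original weight.

Divide by $2N$ and round down. The result is the least original weight of a path that ends at $v$, which is an integer potential with $w_p\ge0$. We check the outcome of every scaling step and the final potential, and report a negative cycle if a check fails. If a negative cycle exists, some check must fail.

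### B.4 From potentials to flows

We finish with the reduction of Miller and Naor [24]. In each connected component, the supplies must balance the demands. Route them along a spanning tree, ignoring capacities, and let $g$ be the resulting skew-symmetric flow.

Every other routing differs from $g$ by a circulation. In a connected plane graph, circulations are exactly the differences of potentials on the faces. Give the dual of each directed edge $e$ the weight $\operatorname{cap}(e)-g(e)$. The capacity constraints then say precisely that all reduced dual weights are nonnegative.

With high probability, Section B.3 finds an integer potential that satisfies these constraints whenever one exists. This gives the required integral flow. $\square$
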